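# A SHORT PROOF OF THE BANK–WELFERT–YSERENTANT THEOREM ON SADDLE POINT ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bank, Welfert, and Yserentant analyzed a nested iteration for symmetric saddle point systems with a positive definite leading block and constraints of full rank. Suppose that this block has a symmetric, positive definite preconditioner with convergence rate $\alpha$, and that the approximate Schur complement system is solved with relative energy error at most $\beta<1$. Their theorem states that one outer step multiplies a weighted norm of the error by at most $\max(\alpha,2\beta/(1-\beta))$. We prove it, with the same norm and constants, by completing one square and using the convexity of $t^2$ twice. The argument needs no singular value decomposition and covers stationary and nonstationary Schur complement solvers together.

**Key words.** Saddle point problems, inner and outer iterations, inexact Uzawa methods.

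**AMS subject classifications.** 65F10, 65N22.

## 1. Introduction.

This note concerns the iterative solution of the saddle point system

$$
M\begin{bmatrix}x^*\\y^*\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},
\qquad M=\begin{bmatrix}A&B^t\\B&0\end{bmatrix},
\tag{1.1}
$$

in which the $n\times n$ matrix $A$ is symmetric and positive definite and the $m\times n$ matrix $B$ has rank $m$.

Fix a symmetric, positive definite preconditioner $\hat A$ for $A$. Then $H=B\hat A^{-1}B^t$ is also positive definite. Given an approximation $x,y$, the method of Bank, Welfert, and Yserentant [2] forms

$$
r=f-Ax-B^ty,\qquad s=g-Bx,\qquad c=B\hat A^{-1}r-s,
\tag{1.2}
$$

computes an approximation $\hat d$ to $d=H^{-1}c$ by an inner iteration, and sets

$$
x_+=x+\hat A^{-1}(r-B^t\hat d),\qquad y_+=y+\hat d.
\tag{1.3}
$$

We call the method *stationary* if $\hat d=\hat C^{-1}c$ for a fixed symmetric, positive definite matrix $\hat C$. In that case substitution shows that

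$$
\hat M\begin{bmatrix}x_+-x\\y_+-y\end{bmatrix}=\begin{bmatrix}r\\s\end{bmatrix},
\qquad \hat M=\begin{bmatrix}\hat A&B^t\\B&H-\hat C\end{bmatrix}.
\tag{1.4}
$$

The matrix $\hat M$ has Schur complement $-\hat C$, so it is invertible, and each step multiplies the error by $I-\hat M^{-1}M$.

The main result of [2] bounds the rate of the outer iteration in terms of the two inner rates. It appears there as Theorem 2.5 for the stationary method and as Theorem 4.3 for a general inner solver, such as conjugate gradients. Its proof has four stages:

1. A singular value decomposition reduces the estimate to a family of $2\times2$ matrices.
2. The norms of these matrices are bounded with the help of a free parameter.
3. The resulting rational function is maximized over the spectrum.
4. For a general inner solver, a matrix $\hat C$ is constructed at each step to reproduce the computed $\hat d$.

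Several authors have returned to the method. Tong and Sameh [7] enlarged the region of guaranteed convergence by changing the weight in the norm. Zulehner [8] transforms the iteration matrix into a symmetric one and studies the associated eigenvalue problems. Chen and Wu [4] also symmetrize and locate eigenvalues, under one-sided conditions on both preconditioners and a restriction on the rate $\alpha$ of $\hat A$. Notay [5] gives norm estimates for a wide family of stationary schemes.

The closest in spirit to our argument is the analysis of Peters, Reichelt, and Reusken [6]. They work directly with the error equations for a nonlinear inner solver and apply the triangle inequality to each component. As we recall it, their contraction factor is $2\alpha+\beta(1+\alpha)$, where $\beta$ is the inner tolerance. This requires $\alpha<1/2$ and does not give the outer rate $\alpha$. (We quote [7] through [4]. Our descriptions of [5], [6], and [8] rest on their abstracts and on memory.)

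We also start from the error equations, but we compute the norm of the new error in $x$ exactly. The formula contains a negative term, and this term absorbs the effect of the old error in $x$ on the inner solve. None of the four stages above is then needed. Section 2 contains the whole proof. Section 3, on which that proof does not depend, derives the damped estimate of [2] and the convergence region of [7] from the same formula. Our contribution is the proofs, and we claim no novelty for the rates.

## 2. Estimation of the Convergence Rate.

We write $(\cdot,\cdot)$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_F^2=(x,Fx)$ for symmetric, positive definite $F$. The quality of $\hat A$ is measured by

$$
\alpha=\|I-\hat A^{-1/2}A\hat A^{-1/2}\|,
\tag{2.1}
$$

which is the operator norm of $I-\hat A^{-1}A$ with respect to $\|\cdot\|_{\hat A}$. Of the inner solver we ask only that

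$$
\|d-\hat d\|_H\le\beta\|d\|_H .
\tag{2.2}
$$

The stationary method satisfies (2.2) with

$$
\beta=\|I-\hat C^{-1/2}H\hat C^{-1/2}\|.
\tag{2.3}
$$

Indeed, $d-\hat d=(I-\hat C^{-1}H)d$. This matrix is self-adjoint in the $H$ inner product, so its $H$ norm equals its spectral radius, which is (2.3).

We denote the errors before and after one step by

$$
e=\begin{bmatrix}u\\p\end{bmatrix}=\begin{bmatrix}x^*-x\\y^*-y\end{bmatrix},
\qquad
e_+=\begin{bmatrix}u_+\\p_+\end{bmatrix}=\begin{bmatrix}x^*-x_+\\y^*-y_+\end{bmatrix}.
$$

**Lemma 2.1.** *Let $\hat d$ be arbitrary, and put*

$$
w=(I-\hat A^{-1}A)u,\qquad q=H^{-1}Bw,\qquad z=d-\hat d.
$$

*Then*

$$
d=p-q,\qquad p_+=q+z,
\tag{2.4}
$$

*and*

$$
\|u_+\|_{\hat A}^2=\|w\|_{\hat A}^2-\|q\|_H^2+\|z\|_H^2 .
\tag{2.5}
$$

*Proof.* Since $r=Au+B^tp$ and $s=Bu$, we have $c=Hp-Bw$. Hence $d=p-q$ and $p_+=p-\hat d=q+z$. By (1.3),

$$
u_+=w-\hat A^{-1}B^tp_+ .
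\tag{2.6}
$$

Using $Bw=Hq$ and completing the square, we obtain

$$
\|u_+\|_{\hat A}^2=\|w\|_{\hat A}^2-2(Hq,p_+)+\|p_+\|_H^2
=\|w\|_{\hat A}^2-\|q\|_H^2+\|p_+-q\|_H^2 .\qquad\square
$$

The theorem also compares the norm in which the error contracts with the natural norm of the problem,

$$
\|e\|_*^2=\|u\|_A^2+\|p\|_G^2 .
$$

Here $G$ is a given symmetric, positive definite matrix, and $\mu_1,\mu_2>0$ are constants for which the inf-sup and continuity conditions

$$
\mu_1\|p\|_G^2\le\sup_{u\ne0}\frac{(Bu,p)^2}{\|u\|_A^2}\le\mu_2\|p\|_G^2
\tag{2.7}
$$

hold for all $p$.

**Theorem 2.2** (Bank, Welfert, and Yserentant [2, Theorems 2.5 and 4.3]). *Let $0\le\beta<1$, and define*

$$
\theta=\frac12\,\frac{1-\beta}{1+\beta},\qquad
|||e|||^2=\|u\|_{\hat A}^2+\theta\|p\|_H^2,\qquad
\delta=\max\left(\alpha,\frac{2\beta}{1-\beta}\right).
$$

*Every step (1.2)–(1.3) that obeys (2.2) satisfies*

$$
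|||e_+|||\le\delta\,|||e||| .
\tag{2.8}
$$

*In particular, $|||I-\hat M^{-1}M|||\le\delta$ for the stationary method with $\beta$ given by (2.3). If $\alpha<1$, then also $\kappa_1\|e\|_*^2\le|||e|||^2\le\kappa_2\|e\|_*^2$ for all $e$, with*

$$
\frac{\kappa_2}{\kappa_1}=\frac{1+\alpha}{1-\alpha}\,
\frac{\max(1,\theta(1-\alpha^2)\mu_2)}{\min(1,\theta(1-\alpha^2)\mu_1)} .
\tag{2.9}
$$

*Proof.* By (2.2) and (2.4),

$$
\|z\|_H\le\beta\|p-q\|_H\le\beta\,\|q\|_H+(1-\beta)\,\frac{\beta\|p\|_H}{1-\beta}.
$$

The right side is a convex combination, so squaring gives

$$
\|z\|_H^2-\beta\|q\|_H^2\le\frac{\beta^2}{1-\beta}\|p\|_H^2 .
\tag{2.10}
$$

Now add $\theta$ times the inequality $\|p_+\|_H^2\le2\|q\|_H^2+2\|z\|_H^2$ to (2.5), and apply (2.1) and (2.10):

$$
\begin{aligned}
|||e_+|||^2
&\le\|w\|_{\hat A}^2+(1+2\theta)\|z\|_H^2-(1-2\theta)\|q\|_H^2\\
&=\|w\|_{\hat A}^2+\frac{2}{1+\beta}\left(\|z\|_H^2-\beta\|q\|_H^2\right)\\
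&\le\alpha^2\|u\|_{\hat A}^2+\left(\frac{2\beta}{1-\beta}\right)^2\theta\,\|p\|_H^2 .
\end{aligned}
$$

This proves (2.8). The bound on $I-\hat M^{-1}M$ follows because $e$ is arbitrary.

It remains to compare the norms. For $\alpha<1$, (2.1) gives

$$
(1+\alpha)^{-1}\|u\|_A^2\le\|u\|_{\hat A}^2\le(1-\alpha)^{-1}\|u\|_A^2 .
\tag{2.11}
$$

Since $\|p\|_H^2=\|\hat A^{-1/2}B^tp\|^2=\sup_{u\ne0}(Bu,p)^2/\|u\|_{\hat A}^2$, it follows from (2.7) and (2.11) that

$$
(1-\alpha)\mu_1\|p\|_G^2\le\|p\|_H^2\le(1+\alpha)\mu_2\|p\|_G^2 .
\tag{2.12}
$$

We may therefore take

$$
\kappa_1=\min\left(\frac1{1+\alpha},\ \theta(1-\alpha)\mu_1\right),\qquad
\kappa_2=\max\left(\frac1{1-\alpha},\ \theta(1+\alpha)\mu_2\right),
$$

and the quotient of these constants is (2.9). $\square$

The norm $|||\cdot|||$ depends on the inner solver only through $\beta$, so (2.8) can be iterated even if that solver changes from step to step. The method therefore converges when $\alpha<1$ and $\beta<1/3$. If $\alpha<1$ and $\beta\le\alpha/(2+\alpha)$, then $\delta=\alpha$, and the error after $\ell$ steps satisfies

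$$
\|e_\ell\|_*\le(\kappa_2/\kappa_1)^{1/2}\,\alpha^\ell\,\|e_0\|_* .
$$

The proof also explains the weight $\theta$. It is the solution of $1-2\theta=\beta(1+2\theta)$, which makes $z$ and $q$ occur in exactly the combination bounded in (2.10).

## 3. Two Other Norms and an Example.

We first treat the damped method. For symmetric matrices, $F\le F'$ means that $F'-F$ is positive semidefinite.

**Theorem 3.1** ([2, Theorem 2.6]). *Suppose that the method is stationary and that the eigenvalues of $I-\hat C^{-1}H$ lie in $[0,\beta]$, with $\beta<1$. Put $N=\hat C-\frac12H$ and $\rho=2\beta/(1+\beta)$. Then*

$$
\|u_+\|_{\hat A}^2+\|p_+\|_N^2\le\max(\alpha,\rho)^2\left(\|u\|_{\hat A}^2+\|p\|_N^2\right).
\tag{3.1}
$$

*If $\alpha<1$, this norm is comparable to $\|\cdot\|_*$ as in Theorem 2.2, with*

$$
\frac{\kappa_2}{\kappa_1}=\frac{1+\alpha}{1-\alpha}\,
\frac{\max(2,\phi(1-\alpha^2)\mu_2)}{\min(2,(1-\alpha^2)\mu_1)},
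\qquad\phi=\frac{1+\beta}{1-\beta}.
\tag{3.2}
$$

*Proof.* Let $D=\hat C-H$. Then $0\le D\le\beta\hat C$ and $2N=\hat C+D=H+2D$. Consequently $0\le D\le\rho N$ and $H\le2N\le\phi H$. The latter bounds, with (2.11) and (2.12), give (3.2).

Since $Hd=\hat C\hat d$, we have $Hz=D\hat d=D(p-p_+)$. Substituting $q=p_+-z$ in (2.5) therefore yields

$$
\|u_+\|_{\hat A}^2+2\|p_+\|_N^2=\|w\|_{\hat A}^2+2(Dp,p_+).
$$

By the Cauchy–Schwarz inequality for $D$,

$$
2(Dp,p_+)\le2\rho\|p\|_N\|p_+\|_N\le\rho^2\|p\|_N^2+\|p_+\|_N^2 .
$$

Together with $\|w\|_{\hat A}\le\alpha\|u\|_{\hat A}$, this proves (3.1). $\square$

In [2] the norm of $p$ for this theorem is written as $\|\Gamma U^t\hat C^{1/2}p\|$, where $U\Sigma V^t$ is the singular value decomposition of $\hat C^{-1/2}B\hat A^{-1/2}$ and $\Gamma^2=I-\frac12\Sigma\Sigma^t$. It equals $\|p\|_N$, because $\hat C^{1/2}U\Gamma^2U^t\hat C^{1/2}=\hat C-\frac12H$.

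We return to general inner solvers. The weight and the two thresholds in the next theorem are those of Tong and Sameh [7]. Majorizing a pair of error norms by a $2\times2$ matrix is a familiar device for inexact Uzawa methods; we recall it from [1] and [6].

**Theorem 3.2.** *Let $0<\alpha<1$ and $0<\beta<1$, put $\tau=\beta/(\alpha(1+\beta))$, and let $\sigma$ be the positive root of*

$$
\chi(t)=t^2-(1+\alpha)\beta t-\alpha\beta .
$$

*Every step that obeys (2.2) satisfies*

$$
\|u_+\|_{\hat A}^2+\tau\|p_+\|_H^2\le\max(\alpha,\sigma)^2\left(\|u\|_{\hat A}^2+\tau\|p\|_H^2\right).
\tag{3.3}
$$

*Moreover, $\sigma<1$ exactly when $\beta<1/(1+2\alpha)$, and $\sigma\le\alpha$ exactly when $\beta\le\alpha/(2+\alpha)$.*

*Proof.* By (2.2) and (2.4), $\|z\|_H\le\beta\|q\|_H+\beta\|p\|_H$ and $\|p_+\|_H\le(1+\beta)\|q\|_H+\beta\|p\|_H$. With $k=\sqrt{\alpha\beta(1+\beta)}$, these bounds read, componentwise,

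$$
\begin{bmatrix}\|z\|_H\\ \sqrt\tau\,\|p_+\|_H\end{bmatrix}
\le\begin{bmatrix}\alpha\beta&k\\k&\beta\end{bmatrix}
\begin{bmatrix}\alpha^{-1}\|q\|_H\\ \sqrt\tau\,\|p\|_H\end{bmatrix}.
$$

The matrix is symmetric, with positive trace and characteristic polynomial $\chi$, so its norm is $\sigma$. The vectors $w$ and $q$ do not depend on $\hat d$, and taking $\hat d=d$ in (2.5) shows that $\|w\|_{\hat A}^2-\|q\|_H^2\ge0$. Hence, for the given $\hat d$,

$$
\begin{aligned}
\|u_+\|_{\hat A}^2+\tau\|p_+\|_H^2
&\le\left(\|w\|_{\hat A}^2-\|q\|_H^2\right)+\sigma^2\left(\alpha^{-2}\|q\|_H^2+\tau\|p\|_H^2\right)\\
&\le\max(\alpha,\sigma)^2\left(\alpha^{-2}\|w\|_{\hat A}^2+\tau\|p\|_H^2\right),
\end{aligned}
$$

which gives (3.3). The thresholds follow from $\chi(1)=1-(1+2\alpha)\beta$ and $\chi(\alpha)=\alpha(\alpha-(2+\alpha)\beta)$. $\square$

The example in [2, Theorem 3.1] shows that, for $m<n$, no choice of norm gives a smaller factor depending on $\alpha$ and $\beta$ alone. Take $\hat A=(1-\alpha)^{-1}A$ and $\hat C=(1+\beta)^{-1}H$, so that $w=\alpha u$ and $z=-\beta(p-q)$. If $Bu=0$ and $p=0$, then $e_+=\alpha e$. If instead $u=\hat A^{-1}B^th$, then $q=\alpha h$, and (2.4) and (2.6) give $u_+=\hat A^{-1}B^th_+$ with

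$$
h_+=-\alpha\beta h+\beta p,\qquad p_+=\alpha(1+\beta)h-\beta p .
$$

The $2\times2$ coefficient matrix of this recursion has characteristic polynomial $\chi(-t)$. Thus both $\alpha$ and $-\sigma$ are eigenvalues of $I-\hat M^{-1}M$.
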